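\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE\bf Safe Feature Identification for Fused Lasso\\[3pt]
by Comparing Objective Values}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
The safe feature identification rule of Shang, Chen and Kong for fused Lasso
has two parts, an elimination theorem for zero coefficients and a fusion
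theorem for equal adjacent coefficients. We prove the elimination theorem at
full strength, with the same ball and thresholds, by a few comparisons of
objective values. The argument needs no conjugate function, KKT system or extra
dual variable. It also proves the fusion theorem for the first pair of
coefficients. For every other pair the fusion theorem is false as stated. We
give counterexamples, and we derive a corrected theorem for all pairs from the
same inequality that proves the elimination theorem.

\section{Introduction}

For linear regression with ordered features, the fused Lasso of Tibshirani et
al.\ \cite{TSRZK} seeks a sparse and piecewise constant coefficient vector by
solving
\begin{equation}\label{eq:model}
\min_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|_2^2
+\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1 .
\end{equation}
Here $y\in\R^n$, $X=(X_{\cdot1},\dots,X_{\cdot p})\in\R^{n\times p}$, $p\ge2$,
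and
\[
D\beta=(\beta_1-\beta_2,\ \beta_2-\beta_3,\ \dots,\ \beta_{p-1}-\beta_p)^\top .
\]

A safe screening rule reduces such a problem by certifying part of its solution
in advance. El Ghaoui et al.\ \cite{EVR} introduced these rules for Lasso, by
enclosing the dual solution in a simple region and testing each feature on that
region. Wang et al.\ \cite{WWY} obtained regions from projections, Liu et al.\
\cite{LZWY} from variational inequalities, and Ndiaye et al.\ \cite{NFGS} from
the duality gap. Yamada and Yamada \cite{YY} and Tran et al.\ \cite{TEDH}
unified many of these regions. Closer to our viewpoint, Ndiaye et al.\
\cite{NFS} derived screening rules from the primal optimality condition, and
Herzet et al.\ \cite{HED} gave tests for $\ell_1$ penalties that need no safe
region. As for the fused term, Wang et al.\ \cite{WFY} treated \eqref{eq:model}
with $\lambda_1=0$, and Ren et al.\ \cite{RHYQ} treated generalized Lasso by
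bound propagation.

The closest work is that of Shang, Chen and Kong \cite{SCK}, to whom the ball
and the elimination test below are due. Their rule consists of an elimination
theorem \cite[Theorem 3.1]{SCK} and a fusion theorem \cite[Theorem 3.2]{SCK}.
To derive it, they split \eqref{eq:model} with two auxiliary variables, compute
a dual problem in two variables, and read criteria off its KKT system. They
then estimate one dual variable by a pair of variational inequalities in
$\R^{n+p-1}$ and bound the other coordinate by coordinate. We know of no other
proof of this rule and of no earlier correction.

In this paper we argue directly with the objective of \eqref{eq:model}.
Firstly, we recall that at a solution the residual limits how far any
perturbation can lower the penalty. Secondly, we place the residual in the ball
of \cite{SCK} by one comparison between the old solution and the new one.
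Thirdly, we obtain each test by choosing a perturbation. Deleting one
coefficient gives the elimination theorem, and shifting a block of coefficients
gives fusion tests. Finally, we show that the fusion theorem of \cite{SCK}
fails at every index except the first, so that this part of the rule has to be
corrected and cannot be reproved as stated.

Section \ref{sec:pre} fixes the notation and recalls the rule. Section
\ref{sec:rule} contains the proofs, Section \ref{sec:counter} gives the
counterexamples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Fix $\lambda_2>0$ and $0<\lambda_1\le\tilde\lambda_1$, and put
\[
P(z)=\lambda_1\|z\|_1+\lambda_2\|Dz\|_1,\qquad
\tilde P(z)=\tilde\lambda_1\|z\|_1+\lambda_2\|Dz\|_1,\qquad
t=\lambda_1/\tilde\lambda_1 .
\]
Both penalties are norms, and $t\tilde P\le P$ because $t\le1$. Let $\beta$ and
$\tilde\beta$ be any solutions of \eqref{eq:model} with the penalties $P$ and
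$\tilde P$, respectively. Their residuals are
\[
u=y-X\beta,\qquad \tilde u=y-X\tilde\beta .
\]
In \cite{SCK} these vectors appear as the dual solutions
$u^*(\lambda_1,\lambda_2)$ and $u^*(\tilde\lambda_1,\lambda_2)$; Remark
\ref{rem:dual} checks this standard identification. From the known residual
$\tilde u$ we form a center, a radius and a score,
\[
c=\tfrac12\big[(1+t)y-t\tilde u\big],\qquad r=\|c\|_2,\qquad
S(h)=|\ip{Xh}{c}|+r\|Xh\|_2\quad(h\in\R^p).
\]
Note that $S(ah)=|a|S(h)$ for $a\in\R$. We write $e_j$ for the $j$th unit
vector, $\one_I=\sum_{i\in I}e_i$, and $d_j=\|De_j\|_1$. Thus $d_1=d_p=1$, and
$d_j=2$ otherwise.

The rule of \cite{SCK} tests the number
$S(e_j)=|X_{\cdot j}^\top c|+r\|X_{\cdot j}\|_2$. It is stated for
\[
\lambda_1<\tilde\lambda_1\le
\lambda_1^{\max}(\lambda_2):=\max_i\big(|X_{\cdot i}^\top y|+d_i\lambda_2\big),
\]
a restriction that our proofs do not need. Its elimination theorem is Theorem
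\ref{thm:zero} below. Its fusion theorem asserts that $\beta_j=\beta_{j+1}$
whenever
\begin{equation}\label{eq:claim}
S(e_j)<
\begin{cases}
\lambda_2-\lambda_1,& j\in\{1,p-1\},\\
\lambda_1+2\lambda_2,& j\in\{2,\dots,p-2\}.
\end{cases}
\end{equation}

\section{Safe feature identification by comparison}\label{sec:rule}

The proof of the elimination theorem consists of the next two lemmas and one
substitution.

\subsection{Optimality condition of fused Lasso}

We start from the usual first-order condition (see, e.g., \cite{Beck}) and
include its proof.

\begin{Lemma}\label{lem:opt}
For every $h\in\R^p$, we have $P(\beta)-P(\beta-h)\le\ip{u}{Xh}$.
\end{Lemma}

\begin{proof}
For $0<\varepsilon\le1$, the convexity of $P$ and the optimality of $\beta$
give
\[
\varepsilon\big[P(\beta)-P(\beta-h)\big]
\le P(\beta)-P(\beta-\varepsilon h)
\le\tfrac12\|u+\varepsilon Xh\|_2^2-\tfrac12\|u\|_2^2 .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$.
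\end{proof}

\subsection{Estimation of the residual}

\begin{Lemma}\label{lem:ball}
The residual satisfies $\|u-c\|_2\le r$.
\end{Lemma}

\begin{proof}
Lemma \ref{lem:opt} with $h=\beta$ gives
\begin{equation}\label{eq:uy}
\ip{u}{y}\ge\|u\|_2^2+P(\beta).
\end{equation}
With the penalty $\tilde P$, the objective at $\tilde\beta$ is at most the
objective at $\beta$. Dropping $\tilde P(\tilde\beta)\ge0$ leaves
$\frac12\|\tilde u\|_2^2\le\frac12\|u\|_2^2+\tilde P(\beta)$, and so
\begin{equation}\label{eq:uu}
\ip{u}{\tilde u}\le\tfrac12\|u\|_2^2+\tfrac12\|\tilde u\|_2^2
\le\|u\|_2^2+\tilde P(\beta).
\end{equation}
By \eqref{eq:uy}, \eqref{eq:uu} and $t\tilde P\le P$,
\[
r^2-\|u-c\|_2^2=(1+t)\ip{u}{y}-t\ip{u}{\tilde u}-\|u\|_2^2
\ge(1+t)P(\beta)-t\tilde P(\beta)\ge0.\qedhere
\]
\end{proof}

\subsection{The identification rule}

Write $u=c+(u-c)$ in Lemma \ref{lem:opt}. Then Lemma \ref{lem:ball} and the
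Cauchy--Schwarz inequality give
\begin{equation}\label{eq:key}
P(\beta)-P(\beta-h)\le S(h)\qquad\text{for all }h\in\R^p .
\end{equation}

\begin{Theorem}[{\cite[Theorem 3.1]{SCK}}]\label{thm:zero}
Every solution $\beta$ of \eqref{eq:model} has $\beta_j=0$ if
\[
|X_{\cdot j}^\top c|+r\|X_{\cdot j}\|_2<
\begin{cases}
\lambda_1-\lambda_2,& j\in\{1,p\},\\
\lambda_1-2\lambda_2,& j\in\{2,\dots,p-1\}.
\end{cases}
\]
\end{Theorem}

\begin{proof}
Subtracting $h=\beta_je_j$ from $\beta$ lowers $\|\beta\|_1$ by $|\beta_j|$ and
raises $\|D\beta\|_1$ by at most $d_j|\beta_j|$. Hence \eqref{eq:key} gives
$(\lambda_1-d_j\lambda_2)|\beta_j|\le S(e_j)|\beta_j|$. The hypothesis
$S(e_j)<\lambda_1-d_j\lambda_2$ forces $\beta_j=0$.
\end{proof}

We now turn to equal adjacent coefficients, for which we move a block instead
of a single coefficient. An \emph{interval} is a nonempty set of consecutive
indices in $\{1,\dots,p\}$.

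\begin{Theorem}\label{thm:fuse}
Let $1\le j\le p-1$. Every solution $\beta$ of \eqref{eq:model} has
$\beta_j=\beta_{j+1}$ if one of the following holds.
\begin{enumerate}
\item[(i)] $S(\one_I)<\lambda_2-|I|\lambda_1$ for $I=\{1,\dots,j\}$ or for
$I=\{j+1,\dots,p\}$.
\item[(ii)] $S(\one_I)<P(\one_I)$ for every interval $I$ that ends at $j$ and
every interval $I$ that starts at $j+1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose that $\delta=\beta_j-\beta_{j+1}\ne0$. We show that both conditions
fail.

(i) Take $h=\delta\one_I$ for the first interval and $h=-\delta\one_I$ for the
second. Subtracting $h$ from $\beta$ removes the $j$th difference, keeps the
other differences, and raises $\|\beta\|_1$ by at most $|I||\delta|$. So
\eqref{eq:key} gives $\lambda_2-|I|\lambda_1\le S(\one_I)$ for both intervals.

(ii) By reversing the order of the features if necessary, assume
$|\beta_j|\ge|\beta_{j+1}|$. Then $\beta_j\ne0$, and $\sigma=\sgn\beta_j$
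satisfies $\sigma\beta_{j+1}<|\beta_j|$. Let $I$ be the longest interval ending
at $j$ on which $\sigma\beta_i\ge|\beta_j|$. The entries of $\sigma\beta$ on
$I$ are positive and strictly exceed those adjacent to $I$. For small
$\varepsilon>0$, subtracting $h=\varepsilon\sigma\one_I$ therefore lowers by
$\varepsilon$ each $|\beta_i|$ with $i\in I$ and each absolute difference
across the boundary of $I$. No other term of $P$ changes. So
$P(\beta)-P(\beta-h)=\varepsilon P(\one_I)$, and \eqref{eq:key} gives
$P(\one_I)\le S(\one_I)$.
\end{proof}

Condition (i) with $I=\{1\}$ is exactly \eqref{eq:claim} for $j=1$. With
$I=\{p\}$, it is \eqref{eq:claim} for $j=p-1$ after the column $X_{\cdot,p-1}$
is replaced by $X_{\cdot p}$. For $2\le j\le p-2$ we have
$P(e_j)=\lambda_1+2\lambda_2$, so \eqref{eq:claim} is the single case $I=\{j\}$
of condition (ii).

\begin{Corollary}
Theorems \ref{thm:zero} and \ref{thm:fuse} also hold with $c=\frac12y$ and
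$r=\frac12\|y\|_2$.
\end{Corollary}

\begin{proof}
By \eqref{eq:uy}, $\|u-\frac12y\|_2\le\frac12\|y\|_2$. Use this in place of
Lemma \ref{lem:ball}.
\end{proof}

\begin{Remark}\label{rem:dual}
To confirm that our ball is that of \cite{SCK}, we check that the residual is
their dual solution. Their dual problem amounts to minimizing $\|y-w\|_2$ over
$K=\{w:X^\top w\in Z\}$, where
\[
Z=\{g+D^\top v:\ \|g\|_\infty\le\lambda_1,\ \|v\|_\infty\le\lambda_2\}.
\]
The compact convex set $Z$ has support function $P$, so
$K=\{w:\ip{w}{Xh}\le P(h)\text{ for all }h\}$. Lemma \ref{lem:opt} applied to
$-h$ gives $\ip{u}{Xh}\le P(\beta+h)-P(\beta)\le P(h)$, so $u\in K$. For
$w\in K$ we have $\ip{w}{X\beta}\le P(\beta)\le\ip{u}{X\beta}$, which gives
$\ip{w-u}{y-u}\le0$. Thus $u$ is the unique point of $K$ nearest to $y$. The
same argument applies to $\tilde u$.
\end{Remark}

\begin{Remark}
Lemma \ref{lem:ball} is \cite[Lemma 3.4]{SCK}, and our proof closes a gap in
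its derivation. There, a weighted sum of two variational inequalities is
recorded as $(1-t)\ip{2c-u}{u}\ge0$. That sum is in fact
\[
\ip{u-y}{t\tilde u-u}+t\ip{\tilde u-y}{u-\tilde u}
=(1-t)\ip{u}{y-u}-t\|u-\tilde u\|_2^2\ge0,
\]
which is a different inequality.
\end{Remark}

\begin{Remark}
The shift in (i) changes one successive difference. It corresponds to the
familiar use of differences as variables when $\lambda_1=0$, the setting of
\cite{WFY}. Lowering a component of a level set, as in (ii), is a standard
device for total variation; see \cite{CCCNP} for background. With running sums
of columns, Theorem \ref{thm:zero} and condition (i) can be tested for all $j$
in $O(np)$ operations. Condition (ii) takes $O(np)$ operations for one $j$.
\end{Remark}

\section{Counterexamples}\label{sec:counter}

The test \eqref{eq:claim} already fails for orthonormal features.

\begin{Example}
Let $X=I_4$, $y=4e_3$, $\lambda_1=\lambda_2=1$ and
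$\tilde\lambda_1=\lambda_1^{\max}(\lambda_2)=6$. Since $\tilde P(z)\ge4z_3$ and
$P(z)\ge3z_3$,
\[
\tfrac12\|y-z\|_2^2+\tilde P(z)\ge8+\tfrac12\|z\|_2^2,\qquad
\tfrac12\|y-z\|_2^2+P(z)\ge\tfrac{15}2+\tfrac12\|z-e_3\|_2^2 .
\]
Equality holds at $z=0$ and $z=e_3$, respectively, so the unique solutions are
$\tilde\beta=0$ and $\beta=e_3$. Then $c=2e_3$, $r=2$ and
$S(e_2)=2<3=\lambda_1+2\lambda_2$, but $\beta_2\ne\beta_3$.
\end{Example}

For general designs, no positive threshold for $S(e_j)$ that depends only on
$j$, $p$ and the tuning parameters $\lambda_1,\lambda_2$ can certify fusion at
an index $j\ge2$.

\begin{Proposition}\label{prop:false}
Let $2\le j\le p-1$ and $\lambda_1,\lambda_2,\tau>0$. There are an invertible
matrix $X$ and a vector $y$ such that $\lambda_1<\lambda_1^{\max}(\lambda_2)$
and $S(e_j)<\tau$ for every $\tilde\lambda_1\ge\lambda_1$, while the unique
solution of \eqref{eq:model} has $\beta_j\ne\beta_{j+1}$.
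\end{Proposition}

\begin{proof}
With signs taken entrywise and $\sgn0=0$, put
\[
b=(i-j)_{i=1}^p,\qquad g=\lambda_1\sgn b+\lambda_2(e_p-e_1),\qquad y=b+g .
\]
Let $X$ be the $p\times p$ identity matrix with its $j$th diagonal entry
replaced by $\varepsilon>0$. Since $b_j=g_j=0$, we have $y-Xb=g=X^\top g$.
Moreover $\ip{g}{z}\le P(z)$ for all $z$, with equality at the increasing
vector $b$. The objective $F$ of \eqref{eq:model} therefore satisfies
\[
F(z)-F(b)=\tfrac12\|X(z-b)\|_2^2+P(z)-\ip{g}{z}\ge\tfrac12\|X(z-b)\|_2^2 .
\]
So $b$ is the unique solution, and $b_j=0\ne1=b_{j+1}$. Also
$\lambda_1^{\max}(\lambda_2)\ge y_p>\lambda_1$. Comparing $\tilde\beta$ with
$0$ gives $\|\tilde u\|_2\le\|y\|_2$, whence $r\le\frac32\|y\|_2$ and
$S(e_j)\le2\varepsilon r\le3\varepsilon\|y\|_2$. As $y$ does not depend on
$\varepsilon$, this is less than $\tau$ for small $\varepsilon$.
\end{proof}

Taking $\tau=\lambda_1+2\lambda_2$ refutes \eqref{eq:claim} for
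$2\le j\le p-2$. Taking $\lambda_2>\lambda_1$ and $\tau=\lambda_2-\lambda_1$
refutes it for $j=p-1\ge2$. Hence \cite[Theorem 3.2]{SCK} is valid exactly for
$j=1$.

\section{Conclusion}\label{sec:con}

The elimination theorem of \cite{SCK} follows in full from the first-order
condition, one comparison of objective values and the deletion of one
coefficient. The accompanying fusion theorem holds for the first pair of
coefficients and fails for all other pairs. Theorem \ref{thm:fuse} contains the
valid case and gives safe tests for the rest. Both theorems come from
substituting a suitable direction into \eqref{eq:key}. We have not measured how
often the corrected fusion tests apply to real data.

\end{document}
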